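# An Empirical Model Is Value Equivalent on Its Own Policy-Improvement Path at the Price of One Horizon Factor

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A model is value equivalent (VE) on a set of policies if it predicts their values correctly [12, 14]. Requiring this for every policy is expensive, so [16] proposes to require it only on the *policy-improvement path* $\mathfrak P(\hat f)$, the sequence of policies produced by planning in the model $\hat f$. This requirement is self-referential. The model's errors steer the path, and the path determines where those errors are measured. We ask how much data the maximum-likelihood model needs in order to be VE on its own path.

Consider an MDP with $S$ states and effective horizon $H$. The two ends of the path are well understood. The first policy does not depend on the data, and the last is optimal in the model. For both, $\tilde O(H^3/\epsilon^2)$ samples per state-action pair give error $\epsilon$ [1, 2, 17]. The policies in between depend discontinuously on the data and can be far from optimal. To our knowledge, the only available guarantees for them come from uniform convergence over all policies, which costs a factor $S$ [20].

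For policy iteration, we show that the answer is
$$\tilde\Theta\big(H^3\min\{H,S\}/\epsilon^2\big)$$
samples per pair. In large state spaces the factor $S$ disappears, and a factor $H$ necessarily replaces it. We also determine where on the path the cost is incurred. Up to logarithms, the worst-case error of the $t$-th policy is $(1+\gamma^t\sqrt t)\sqrt{H^3/N}$ for large $S$ and $N$ samples per pair. Policy iteration can therefore overfit increasingly for about $H/2$ iterations before it recovers. Meanwhile, a step that improves the policy in the model can lower its real value by the same order.

The saving depends on how the improvements are scheduled. If states are improved one at a time, with re-evaluation after each, a single sweep can require $\Omega(H^3S/\epsilon^2)$ samples per pair. Up to logarithms, this is the cost of value equivalence on all deterministic policies.

## 2 Preliminaries

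**Empirical models.** The environment is an MDP with $S$ states and $K$ state-action pairs, where action sets may depend on the state. It has transition kernel $P$, known rewards $r\in[0,1]$, and discount $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$. For each pair we draw $N$ independent next states. The empirical model $\hat f$ replaces $P$ by the observed frequencies $\hat P$. Hats denote quantities in $\hat f$, and $\|\cdot\|$ is the supremum norm. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors in $K$, $H$, $N$ and $1/\epsilon$.

**Value equivalence.** The proper VE error of a policy is
$$\epsilon(\pi)=\|\hat V^\pi-V^\pi\|.$$
The order-$k$ error of [12, 16] is the norm of
$$V^\pi-\hat{\mathcal T}_\pi^kV^\pi=(I-\gamma^k\hat P_\pi^k)(V^\pi-\hat V^\pi),$$
so it lies between $(1-\gamma^k)\epsilon(\pi)$ and $2\epsilon(\pi)$. Up to constants, our upper bounds therefore hold for every order, and our lower bounds hold for every order $k\ge H$.

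**Policy-improvement path.** Fix a deterministic policy $\pi_0$ before sampling. Howard's policy iteration [15], run in the model, sets
$$\pi_{t+1}(s)\in\operatorname*{argmax}_a\ \big[r(s,a)+\gamma\hat P(s,a)\hat V^{\pi_t}\big].$$
It keeps the current action if that action is a maximizer, and otherwise takes the first maximizer in a fixed order. We write $\mathfrak P(\hat f)=(\pi_t)_{t\ge0}$ and $\Delta(\pi)=\|\hat V^*-\hat V^\pi\|$. It is standard [19] that
$$\hat V^{\pi_t}\le\hat V^{\pi_{t+1}},\qquad \Delta(\pi_t)\le\gamma^tH.\tag{1}$$

## 3 Value Equivalence in the Model's Own Path

One greedy step can change the action at every state, so the possible paths seem too numerous for a union bound. However, the samples drawn at a state $s$ affect the other states only through the scalar $\hat V^{\pi_t}(s)$. As this scalar varies, the other states can respond in at most $2K$ ways. Each iteration thus reveals only $O(\log K)$ bits about the samples at $s$. By (1), late iterations have little value left to gain from what was revealed.

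For $\delta\in(0,1)$, define
$$L_m=\log(20KN^2/\delta)+m\log(4K),\qquad \varphi(x)=3\sqrt x+14x.$$

**Theorem 1.** *With probability at least $1-\delta$, simultaneously for all $t\ge0$,*
$$\epsilon(\pi_t)\le H\,\varphi\Big(\frac{HL_0}{N}\Big)+\Delta(\pi_t)\,\varphi\Big(\frac{HL_{\min\{t,S\}}}{N}\Big).\tag{2}$$
*On the same event, every deterministic policy $\pi$ satisfies $\epsilon(\pi)\le H\varphi(HL_0/N)+\Delta(\pi)\varphi(HL_S/N)$.*

*Proof.* See Section 6.1. □

The right side of (2) can be computed from the model alone, and there is no condition on $N$. Combining it with (1) gives worst-case rates.

**Corollary 1.** *On the event of Theorem 1,*
$$\sup_{\pi\in\mathfrak P(\hat f)}\epsilon(\pi)\le34\sqrt{\frac{H^3L_{\min\{H,S\}}}{N}}.\tag{3}$$
*At no state does the real value fall by more than twice this amount between two policies of the path. Moreover, whenever $N\ge HL_t$,*
$$\epsilon(\pi_t)\le34\sqrt{\frac{H^3}{N}}\Big(\sqrt{L_0}+\gamma^t\sqrt{t\log(4K)}\Big).\tag{4}$$

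*Proof.* See Section 6.2. □

For fixed $\gamma$, $\epsilon$ and $\delta$, a sample size of $O(\log K)$ per pair suffices. The model can then be VE on its whole path while having observed almost none of the possible transitions.

## 4 Overfitting in the Policy-Improvement Path

### 4.1 Simultaneous Improvement

The first term of (4) is the usual minimax rate for evaluating one fixed policy [2, 18]. The second term is also necessary, at every iteration beyond an absolute constant.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $\gamma\in[1/2,1)$ and all integers $T\ge C$ and $N\ge HT$, there are an MDP with $S\le8T$ and $K\le22T$, and an initial policy, such that with probability at least $0.9$ both*
$$\epsilon(\pi_T)\ge\frac{\gamma^T}{C}\sqrt{\frac{H^3T}{N}}
\qquad\text{and}\qquad
\max_s\big[V^{\pi_T}(s)-V^{\pi_{T+1}}(s)\big]\ge\frac{\gamma^T}{C}\sqrt{\frac{H^3T}{N}}.$$

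*Proof.* See Section 6.4. □

The MDP has just one random transition, out of a hub state. In each iteration, policy iteration tests whether one successor of the hub is overweighted in the model, and stores the answer in its policy. At iteration $T$, it gives a large value to exactly the overweighted successors.

To compare with (3), let $H$, $S$ and $N/H$ exceed a sufficiently large constant. Apply Theorem 2 with $T=\lfloor\min\{H,S/8,N/H\}\rfloor$, adding isolated states as needed. Since $\gamma^T\ge\gamma^H\ge1/4$, the worst-case error on the path, at constant confidence, is
$$\tilde\Theta\left(\min\Big\{H,\ \sqrt{H^3\min\{H,S\}/N}\Big\}\right).$$
For $\epsilon$ below a small constant multiple of $H$, the sample size beyond which error $\epsilon$ is guaranteed is therefore $\tilde\Theta(H^3\min\{H,S\}/\epsilon^2)$. The same threshold governs whether the path is monotone up to $\epsilon$ in the real MDP.

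### 4.2 State-by-State Improvement

A *sweep* visits the states in a fixed order. At each visit it evaluates the current policy in the model and makes the action at that state greedy. Sweeps also increase $\hat V^\pi$, and each sweep contracts $\Delta(\pi)$ by $\gamma$. Their statistical cost is nevertheless much higher.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\gamma\in[1/2,1)$, $S\ge C$ and $N\ge HS$, there are an MDP with $S$ states and at most two actions per state, an initial policy, and an order of the states, such that the policy $\pi$ obtained after one sweep satisfies*
$$\epsilon(\pi)\ge\frac1C\sqrt{\frac{H^3S}{N}}$$
*with probability at least $0.9$.*

*Proof.* See Section 6.5. □

Up to logarithms, this matches the bound for all deterministic policies in Theorem 1. At a fixed discount and a fixed small accuracy, the two schedules thus need $O(\log S)$ and $\Omega(S)$ samples per pair on two-action MDPs.

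**Discussions.** Theorems 2 and 3 concern the empirical model. They are not minimax bounds over all model learners, which could design a model to have a short path. Both constructions use exponentially small reward differences, and we do not know whether they can be made robust to random reward perturbations.

## 5 Related Work

**Value equivalence.** The principle and its proper and approximate forms are due to Grimm et al. [14, 12, 13]. The restriction to a model's own path comes from [16], where small error on the path is a hypothesis. Dabney et al. [6] study the corresponding path of value functions for representation learning.

**Planning in empirical models.** Azar et al. [2], Agarwal et al. [1] and Li et al. [17] obtain the $H^3$ rate for the outcome of planning; see [5] for a recent account. Closest to our question, Yin and Wang [20] study uniform evaluation in episodic MDPs. They attain the optimal leading rate for policies within $\sqrt{H/S}$ of the empirical optimum, and show that covering all policies costs a factor $S$. The iterates of policy iteration are generally outside that neighborhood until late in the run. Brandfonbrener et al. [4] discuss how repeated improvement on the same data exploits estimation errors.

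**Techniques.** Pinning the value of one state to a grid is the absorbing-state method of [1], and Lemma 2 adapts the total-variance argument of [2]. The affine structure in Lemma 1 also underlies the line theorem of [7]. Counting possible transcripts, and overfitting by combining the signs of many small errors, are ideas from adaptive data analysis [3, 8]. The alternating lanes in Section 6.4 follow the deceleration lanes of Friedmann [11] and Fearnley [10]. We use them to store one bit in a constant number of additional states at any discount $\gamma\ge1/2$.

## 6 Proofs

### 6.1 Proof of Theorem 1

Fix a state $s$ and condition on the samples at all other states. A *partial policy* $\nu$ assigns an action to every $s'\ne s$. For $x\in\mathbb R$, define vectors $U^\nu_x$ and $U^*_x$ by $U^\nu_x(s)=U^*_x(s)=x$ and, for $s'\ne s$,
$$U_x^\nu(s')=r(s',\nu(s'))+\gamma\hat P(s',\nu(s'))U_x^\nu,\qquad
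U_x^*(s')=\max_a\big[r(s',a)+\gamma\hat P(s',a)U_x^*\big].$$
By contraction, these vectors exist, are unique, and are $1$-Lipschitz in $x$. They do not depend on the samples at $s$, and $U^\nu_x$ is affine in $x$. If $\nu$ is the restriction of $\pi$, uniqueness gives
$$\hat V^\pi=U^\nu_{\hat V^\pi(s)},\qquad \hat V^*=U^*_{\hat V^*(s)}.\tag{5}$$

**Lemma 1.** *For each $t$, there is a set $\Lambda_t$ of at most $(2K)^t$ partial policies, determined by the samples outside $s$, that contains the restriction of $\pi_t$.*

*Proof.* The case $t=0$ is immediate. Suppose that $\pi_t$ restricts to $\nu$. By (5), the action values at each $s'\ne s$ are known affine functions of $x=\hat V^{\pi_t}(s)$. Their upper envelope has fewer breakpoints than $s'$ has actions, and the set of maximizers is constant between breakpoints.

There are at most $K-1$ breakpoints over all states. They divide $\mathbb R$ into at most $2K-1$ points and open intervals. On each piece, the sets of maximizers and $\nu$ determine the restriction of $\pi_{t+1}$. Thus each element of $\Lambda_t$ has at most $2K$ possible successors. □

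The next lemma sums one-step errors along a trajectory. Operations on vectors are componentwise.

**Lemma 2.** *Let $P,\hat P$ be stochastic matrices, and let $v\ge0$ satisfy $v\ge\gamma\hat Pv$. Put $b=\|v\|$, $\sigma^2=P(v^2)-(Pv)^2$ and $e=|(\hat P-P)v|$. If $e\le\sqrt\alpha\,\sigma+\alpha b+\beta$ for some $\alpha,\beta\ge0$, then*
$$E:=\gamma\|(I-\gamma P)^{-1}e\|\le2b\sqrt{H\alpha}+4bH\alpha+2H\beta.$$

*Proof.* Let $R=(I-\gamma P)^{-1}$, a nonnegative matrix with row sums $H$. Let $g=v-\gamma Pv$. Then $Rg=v$, and $g+\gamma e\ge v-\gamma\hat Pv\ge0$. Since $0\le v+\gamma Pv\le2b$,
$$\gamma\sigma^2\le\gamma P(v^2)-(\gamma Pv)^2
=-(I-\gamma P)(v^2)+g\,(v+\gamma Pv)
\le-(I-\gamma P)(v^2)+2b(g+\gamma e).$$
Applying $R$ gives $\gamma R\sigma^2\le-v^2+2bv+2bE\le b^2+2bE$. By Cauchy–Schwarz, $\gamma R\sigma\le\sqrt{H(b^2+2bE)}$. Hence
$$E\le\sqrt{H\alpha(b^2+2bE)}+bH\alpha+H\beta
\le b\sqrt{H\alpha}+\frac E2+2bH\alpha+H\beta.$$
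Rearranging proves the lemma. □

*Proof of Theorem 1.* For $m<S$, use the sets $\Lambda_m$ of Lemma 1. For $m=S$, use instead the set of all partial policies, whose size is at most $(2K)^S$. Let $\Gamma=\{jH/N:0\le j\le N\}$.

Write $\sigma_{s,a}(v)$ for the standard deviation of $v$ under $P(s,a)$. For a fixed vector $v$ and $\alpha_m=2L_m/N$, Bernstein's inequality gives
$$|(\hat P-P)(s,a)\,v|\le\sqrt{\alpha_m}\,\sigma_{s,a}(v)+\alpha_m\|v\|\tag{6}$$
with probability at least $1-2e^{-L_m}$. For each pair $(s,a)$, apply (6), conditionally on the samples outside $s$, to the following vectors:

- $U_y^*$ for $y\in\Gamma$, with $m=0$;
- $U_y^*-U_x^\nu$ for $x,y\in\Gamma$ and $\nu\in\Lambda_m$, with $0\le m\le S$.

The total failure probability is at most
$$Ke^{-L_0}\Big[2(N+1)+2(N+1)^2\sum_{m\ge0}2^{-m}\Big]\le20KN^2e^{-L_0}=\delta.$$

Suppose that no failure occurs. Take either $\pi=\pi_t$ and $m=\min\{t,S\}$, or an arbitrary deterministic $\pi$ and $m=S$. Put $W=\hat V^*-\hat V^\pi\ge0$. By (5), for every $s$, each of $\hat V^*$ and $W$ is within $H/N$ of a corresponding vector in the list.

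It follows that (6) holds at every pair, with $4H/N$ added on the right, for $\hat V^*$ with $\alpha_0$ and for $W$ with $\alpha_m$. When the relevant $\alpha$ is at most $1$, this is the triangle inequality. When it exceeds $1$, the bound is automatic for a nonnegative vector.

Both vectors satisfy the remaining hypothesis of Lemma 2 for the matrices $P_\pi,\hat P_\pi$, because
$$\hat V^*-\gamma\hat P_\pi\hat V^*\ge r_\pi\ge0,\qquad
W-\gamma\hat P_\pi W=\hat V^*-\hat{\mathcal T}_\pi\hat V^*\ge0.$$
The Bellman equations give
$$\hat V^\pi-V^\pi=\gamma(I-\gamma P_\pi)^{-1}(\hat P_\pi-P_\pi)(\hat V^*-W).$$
Applying Lemma 2 twice yields
$$\epsilon(\pi)\le H\Big(\sqrt{\frac{8HL_0}{N}}+\frac{8HL_0}{N}\Big)
+\Delta(\pi)\Big(\sqrt{\frac{8HL_m}{N}}+\frac{8HL_m}{N}\Big)+\frac{16H^2}{N}.$$
Since $16\le6L_0$, both assertions follow. □

### 6.2 Proof of Corollary 1

*Proof.* Let $x=HL_{\min\{H,S\}}/N$. We have $a\varphi(y)\le\varphi(ay)$ for $a\in[0,1]$. Also $t\gamma^t\le H$, so $\gamma^tL_{\min\{t,S\}}\le L_{\min\{H,S\}}$. Hence (1) and (2) give $\epsilon(\pi_t)\le2H\varphi(x)$.

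If $x\le1$, then $\varphi(x)\le17\sqrt x$, which gives (3). If $x>1$, then (3) follows from $\epsilon(\pi_t)\le H$. The assertion about real values follows because model values are nondecreasing. For (4), apply $\varphi(y)\le17\sqrt y$ to both terms of (2). □

### 6.3 The Hub

Both lower bounds use rewards in $[-1,1]$. Replacing $r$ by $(1+r)/2$ at the end preserves the path and halves all value differences.

The *hub* $s_\circ$ has one action, with reward $0$. It stays in place with probability $\gamma$ and moves to each of the *leaves* $z_1,\dots,z_d$ with probability $1/(Hd)$. All other transitions will be deterministic, and hence exact in the model.

Let $n_i$ count the hub's samples that reach $z_i$, and let $n=\sum_in_i$. For every policy, the Bellman equation at the hub gives
$$V^\pi(s_\circ)=\lambda\sum_iV^\pi(z_i),\qquad \hat V^\pi(s_\circ)=\sum_i\hat\lambda_i\hat V^\pi(z_i),\tag{7}$$
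where
$$\lambda=\frac{\gamma}{d(1+\gamma)},\qquad \hat\lambda_i=\frac{\gamma n_i}{N/H+\gamma n}.$$
Note that $d\lambda\le1/2$ and $\sum_i\hat\lambda_i<1$. Define
$$I=\{i:\hat\lambda_i>\lambda\},\qquad D=\frac1{84}\sqrt{\frac{Hd}{N}}.$$

**Lemma 3.** *If $d\ge175^2$ and $N\ge Hd$, then with probability at least $0.9$,*
$$\sum_{i\in I}(\hat\lambda_i-\lambda)\ge D\qquad\text{and}\qquad\sum_{i\notin I}(\lambda-\hat\lambda_i)\ge D.$$

*Proof.* Let $\mu=N/(Hd)\ge1$ and $F=\sum_i(n_i-\mu)_+$. Each $n_i$ is binomial with mean $\mu$ and variance $v\ge\mu/2$. Its fourth central moment is at most $v+3v^2\le5v^2$. Hölder's inequality gives $\mathbb E|n_i-\mu|\ge\sqrt{v/5}$, so $\mathbb EF\ge d\sqrt\mu/7$.

Resampling one observation changes $F$ by at most $1$, and changes it with probability at most $2/H$. The Efron–Stein inequality [9] bounds the variance by half the sum of the expected squared changes, so $\operatorname{Var}F\le N/H=d\mu$. Also $\operatorname{Var}n\le d\mu$. By Chebyshev's inequality, with probability at least $0.92$,
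$$F\ge d\sqrt\mu/7-5\sqrt{d\mu},\qquad |n-d\mu|\le5\sqrt{d\mu}.$$

On this event, $Z:=d\mu+\gamma n\le3d\mu$. Put $\mu'=\lambda Z/\gamma$. Then $\hat\lambda_i-\lambda=\gamma(n_i-\mu')/Z$ and $d|\mu'-\mu|\le|n-d\mu|/2$. Since $\sum_i(\mu-n_i)_+=F-(n-d\mu)$, both $\sum_i(n_i-\mu')_+$ and $\sum_i(\mu'-n_i)_+$ are at least
$$F-\tfrac32|n-d\mu|\ge d\sqrt\mu\Big(\frac17-\frac{12.5}{\sqrt d}\Big)\ge\frac{d\sqrt\mu}{14}.$$
Multiplying by $\gamma/Z$ completes the proof. □

Membership in $I$ can be read from the hub's value. The variables $\hat\lambda_i$ have finitely many possible values, so before sampling we can fix $\zeta\in(0,1/2)$ such that none of these values lies in $(\lambda,\lambda+\zeta]$. Given $\eta>0$, set
$$\eta_i=\eta\zeta^{d-i},\qquad\theta_i=(\lambda+\zeta)\eta_i.$$
Since $\sum_{j<i}\hat\lambda_j\eta_j<\zeta\eta_i$, for every sample we have
$$\sum_{j<i}\hat\lambda_j\eta_j<\theta_i,\qquad\qquad
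\sum_{j\le i}\hat\lambda_j\eta_j>\theta_i\iff i\in I.\tag{8}$$

Below, $\mathrm{go}(s,y)$ is an action that pays $y$ and moves to $s$. The action $\mathrm{stop}(y)$ pays $y$ and moves to an absorbing sink with reward $0$. The initial policy always takes the first listed action.

### 6.4 Proof of Theorem 2

*Proof.* Let $d=T-6\ge175^2$, and set
$$G=\frac{\gamma^{T+2}}8,\qquad B=\gamma^3(\gamma^{T-1}H-G)\ge\frac{\gamma^TH}8,\qquad\eta=\min\{G,BD/4\}.$$
For $j\ge-1$, let $y_j=-16^{-(j+2)}G$. These numbers are negative and increasing. Write $V_t$ and $Q_t$ for the state and action values of $\pi_t$ in the model.

**Clocks.** The state $c_0$ has the single action $\mathrm{go}(c_0,(1-\gamma)/2)$. For $1\le j\le T+1$, the state $c_j$ has actions $\mathrm{stop}(0)$ and $\mathrm{go}(c_{j-1},0)$. A second clock $\bar c_0,\dots,\bar c_{T-2}$ is built in the same way, with reward $1$ at $\bar c_0$. By induction,
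$$V_t(c_j)=\tfrac12\gamma^j\mathbf 1\{t\ge j\},\qquad V_t(\bar c_j)=H\gamma^j\mathbf 1\{t\ge j\}.$$
For $|y|\le G$, define the *timed action* $\langle y,j\rangle=\mathrm{go}(c_j,y-\gamma^{j+1}/2)$. Its $Q_t$-value is $y$ when $t\ge j$, and at most $-3G$ earlier.

**Lanes.** The states $x_0$ and $x_1$ have first actions $\mathrm{stop}(y_0/\gamma)$ and $\mathrm{stop}(y_{-1}/\gamma)$, respectively. For $1\le j\le T+1$, the state $x_{j\bmod2}$ also has the action $\langle y_j/\gamma,j-1\rangle$. Thus, for $t\le T+1$,
$$\gamma V_t(x_{t\bmod2})=y_t,\qquad\gamma V_t(x_{(t-1)\bmod2})=y_{t-1}.$$
We call these the leading and trailing lanes at iteration $t$. They exchange roles at every iteration.

**The remaining states.** For $1\le i\le d$, put $J_i=\gamma^{i+2}/2$, so that $\gamma J_i\ge4G$. Use the following actions.

| State | Actions |
|---|---|
| leaf $z_i$ | $\mathrm{stop}(0)$; $\langle\eta_i,i-1\rangle$; $\mathrm{go}(w_i',0)$ |
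| comparator $q_i$ | $\mathrm{go}(c_{i+1},0)$; $\mathrm{go}(s_\circ,-\gamma\theta_i)$ |
| cell $u_i$ | $\mathrm{go}(x_1,0)$; $\mathrm{go}(x_0,0)$; *bait* $\langle y_{i+1},i\rangle$; *test* $\mathrm{go}(q_i,y_{i+1}/4-\gamma J_i)$; *loop* $\mathrm{go}(u_i,0)$; *prize* $\mathrm{go}(\bar c_{T-2},-G)$ |
| relay $w_i$ | $\mathrm{stop}(y_T)$; $\mathrm{go}(u_i,0)$ |
| relay $w_i'$ | $\mathrm{stop}(y_{T+1})$; $\mathrm{go}(w_i,0)$ |

For $0\le m\le d$, put $v_m=\gamma B(\lambda m+D/2)\le H$. Add an *observer* $o_m$ with actions $\mathrm{go}(o_m,(1-\gamma)v_m)$ and $\mathrm{go}(s_\circ,0)$. No other state leads to an observer. All rewards lie in $[-1,1]$, and there are $8T-30$ states and $22T-95$ pairs.

The following four claims hold for every sample. They are proved together by induction on $t$, since the values at iteration $t$ determine the actions at iteration $t+1$. The values of the stated policies can be computed without circularity. Through iteration $T-1$ no leaf uses a relay, and at iterations $T-1$, $T$ and $T+1$ every cell takes the prize.

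**(a) Leaves are raised one at a time.** *For $t\le T-1$, the leaf $z_i$ stops if $t<i$ and takes its timed action otherwise.*

The timed action becomes best at iteration $i-1$. By (d), the relay action has value at most $0$ through iteration $T-2$, so it is not selected. Consequently,
$$V_t(s_\circ)=\sum_{j\le\min\{t,d\}}\hat\lambda_j\eta_j\le\eta\qquad(t\le T-1).\tag{9}$$

**(b) A comparator converts its bit into a delay.** *For $t\le T$, the state $q_i$ moves to the hub exactly when $t=i+1$ and $i\in I$.*

Its clock action has value $J_i\mathbf 1\{t\ge i+1\}$. By (8) and (9), its hub action has negative value for $t<i$, and positive value at $t=i$ exactly when $i\in I$. For $t\le T-1$, that value is at most $\eta<J_i$. This proves the claim. It follows that, for $t\le T$,
$$Q_t(u_i,\text{test})\ \begin{cases}=y_{i+1}/4&\text{if }t\ge i+1+\mathbf 1\{i\in I\},\\ \le-3G&\text{otherwise.}\end{cases}\tag{10}$$

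**(c) A cell stores the bit.** *For $t\le T-2$, the cell $u_i$ loops with value $0$ if $i\in I$ and $t\ge i+2$. Otherwise $V_t(u_i)\le y_t$. At iterations $T-1$, $T$ and $T+1$, every cell takes the prize.*

Before iteration $T-2$, the prize has value $-G$ and loses to both lanes. A cell on the trailing lane has value $y_{t-1}$, so its loop has value $\gamma y_{t-1}<y_t$. Unless the bait or the test is better, the cell chooses the leading lane, which is trailing at the next iteration. The cell starts on the trailing lane, and therefore remains on the trailing lane through iteration $i$.

At iteration $i$ the bait is best, giving $V_{i+1}(u_i)=y_{i+1}$. At iteration $i+1$ the loop has value $\gamma y_{i+1}$, which beats the bait and both lanes. There are two cases.

- If $i\in I$, then by (10) the loop also beats the test. The cell then has value $0$ and keeps looping while all other actions have negative value.
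- If $i\notin I$, the test wins because $y_{i+1}/4>\gamma y_{i+1}$. Then $V_{i+2}(u_i)=4y_{i+2}$, and the loop has value $4\gamma y_{i+2}<y_{i+2}$. From iteration $i+2$ on, the bait and the test both lose to the leading lane. The cell is therefore on the trailing lane from iteration $i+3$ through $T-2$.

From iteration $T-2$ through $T$, the prize has value $B/\gamma^3>0$. The loop has smaller value, and all other actions have negative value. This proves the claim.

**(d) The relays release the stored bits.** *We have $V_t(w_i')\le0$ for $t\le T-2$. For $t\in\{T,T+1\}$, we have $V_t(z_i)=B$ if $i\in I$, and $V_t(z_i)=\eta_i$ otherwise.*

If $t\le T-2$ and $u_i$ is not looping, then $\gamma V_t(u_i)\le y_{T-2}/2<y_T$. Also $\gamma y_T<y_{T+1}$. Both relays therefore keep their stop actions until the cell loops or takes the prize.

If $i\in I$, the relays take their second actions from iterations $i+3$ and $i+4\le T-2$, respectively, with value $0$ through iteration $T-2$. Thus $V_{T-1}(w_i')=B/\gamma$. Since $B>\eta$, the leaf follows the relay at iterations $T$ and $T+1$.

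If $i\notin I$, then $w_i$ first takes its second action at iteration $T$, and $w_i'$ first does so at iteration $T+1$. The leaf still takes its timed action at both iterations. This completes the induction.

**The error and the decrease in real value.** Under $\pi_T$ and $\pi_{T+1}$, no trajectory from a leaf visits the hub. The leaf values in (d) are therefore also their real values. On the event of Lemma 3, with $m=|I|$, equation (7) gives
$$\hat V^{\pi_T}(s_\circ)\ge B(\lambda m+D),\qquad
V^{\pi_T}(s_\circ)=V^{\pi_{T+1}}(s_\circ)\le B\lambda m+\eta\le B(\lambda m+D/4).$$
Hence $\epsilon(\pi_T)\ge3BD/4$.

By (9) and $\gamma\eta<v_m$, the observer $o_m$ keeps its first action through iteration $T$. Since $\gamma\hat V^{\pi_T}(s_\circ)>v_m$, it moves to the hub under $\pi_{T+1}$. Therefore
$$V^{\pi_T}(o_m)-V^{\pi_{T+1}}(o_m)\ge v_m-\gamma B(\lambda m+D/4)\ge BD/8.$$
Finally, $BD\ge\gamma^T\sqrt{H^3d/N}/672$ and $d\ge T/2$. Rescaling the rewards proves the theorem. □

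### 6.5 Proof of Theorem 3

*Proof.* Let $d=\lfloor(S-4)/3\rfloor\ge175^2$, $B=\gamma^2(H-\frac12)\ge H/8$, and $\eta=\min\{1/16,BD/2\}$. Use the hub, the sink, and the states below, adding isolated states to reach $S$.

| State | Actions |
|---|---|
| $p_i$ | $\mathrm{stop}(0)$; $\mathrm{stop}(\eta_i/\gamma)$ |
| $q_i$ | $\mathrm{go}(g,0)$; $\mathrm{go}(s_\circ,-\gamma\theta_i)$ |
| $z_i$ | $\mathrm{go}(p_i,0)$; $\mathrm{go}(q_i,-\gamma^2/2)$ |
| $g$ | $\mathrm{stop}(0)$; $\mathrm{go}(g',1)$ |
| $g'$ | $\mathrm{stop}(0)$; $\mathrm{go}(g',1)$ |

Sweep in the order $p_1,q_1,\dots,p_d,q_d,\ g,\ z_1,\dots,z_d,\ g'$, followed by the states with one action.

Visiting $p_i$ raises the value of $z_i$ to $\eta_i$. At this point $g$ has value $0$. By (8), $q_i$ then switches to the hub exactly when $i\in I$. Visiting $g$ raises its value to $1$.

While the leaves are visited, their model values remain at most $\gamma^2/2$, by induction, and so does the hub's. If $i\notin I$, the second action at $z_i$ has value $\gamma^2/2>\eta$, so the leaf switches. If $i\in I$, that action has value at most $-\gamma^2/2+\gamma^4/2<0$, so the leaf does not switch.

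Visiting $g'$ raises the values of $g'$ and $g$ to $H$. In both the model and the environment, $z_i$ now has value $B$ if $i\notin I$, and $\eta_i$ otherwise. By (7) and Lemma 3, with probability at least $0.9$,
$$V^\pi(s_\circ)-\hat V^\pi(s_\circ)\ge B\sum_{i\notin I}(\lambda-\hat\lambda_i)-\eta\ge BD/2.$$
Since $d\ge S/4$, rescaling the rewards gives the result. □
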